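\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{How Much Memory Does It Take to Bias a Learner's Mistakes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner predicts the bits of a binary Markov source. Consider its
mistakes at the $\nu$ times when it predicts $0$. Let $Z$ be the difference
between their frequency and their average conditional probability, in units
of $1/(2\sqrt{\nu})$. We determine, up to an additive constant, how large
$Z^{2}$ can be at a fixed confidence level when the training and test
lengths are unrestricted. For a Markov learner of order $k$, where Ratsaby's
bound has a term exponential in $k$, the answer is
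$2\ln\ln k+\ln\ln\ln k$ on quickly mixing sources and $2\ln k+\ln\ln k$ on
arbitrary sources of order $k$. We construct sources on which the trained
learner attains each value. On a fair coin the answer is
$2\ln\ln N+\ln\ln\ln N$ for an automaton with $N$ states, and it rises to
$2\ln N+\ln\ln N$ if the automaton has a clock. For the fair coin and
predictors without a clock we also obtain the exact limit law.
\end{abstract}

\maketitle

\section{Overview}

Let $\{X_{t}:t\in\mathbb{Z}\}$ be a stationary binary Markov source of order
$k^{*}$. Write $\FF_{t}$ for the $\sigma$-field generated by the bits up to
time $t$, and put
\[
\beta=\PP(X_{t}=1),\qquad p_{t}=\PP(X_{t}=1\mid\FF_{t-1}).
\]
A learner trains on $X_{1-m},\ldots,X_{0}$. It then issues a prediction
$Y_{t}$ of each test bit $X_{t}$, $1\leq t\leq n$, before seeing that bit.
Let $t_{1}<\cdots<t_{\nu}$ be the times at which $Y_{t}=0$. The mistake bits
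at these times are $\xi_{j}=X_{t_{j}}$, and we say that the learner
\emph{selects} them. Their standardized deviation is
\begin{equation}
Z=2\sqrt{\nu}\,\biggl(\frac{1}{\nu}\sum_{j=1}^{\nu}\xi_{j}
-\frac{1}{\nu}\sum_{j=1}^{\nu}p_{t_{j}}\biggr),\label{eq:Z}
\end{equation}
with $Z=0$ if $\nu=0$. For a memoryless source the second average is
$\beta$, and for the fair coin $Z$ is the usual $z$-score.

\emph{Deviation problem}: Fix $0<\delta<1$ and a class of learners and
sources. Find the least $z_{\delta}$ such that
$\PP(|Z|>z_{\delta})\leq\delta$ throughout the class, for all $m$ and $n$.

Without a restriction on memory $z_{\delta}$ is infinite, by the law of the
iterated logarithm. We solve the problem for four classes, defined in the
next section. Each entry below holds with an additive error bounded in terms
of $\delta$ alone, as $k$ or $N$ tends to infinity.
\[
\begin{array}{lll}
\text{Predictor} & \text{Source} & z_{\delta}^{2}\\ \hline
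\text{Markov, order }k & \text{mixing time at most }k & 2\ln\ln k+\ln\ln\ln k\\
\text{Markov, order }k & \text{any, of order at most }k & 2\ln k+\ln\ln k\\
N\text{ states} & \text{fair coin} & 2\ln\ln N+\ln\ln\ln N\\
N\text{ states and a clock} & \text{fair coin} & 2\ln N+\ln\ln N
\end{array}
\]

\section{Introduction}

Ratsaby \cite{R09} asked how the order $k$ of a Markov learner affects the
frequency of $1$s in $\xi_{1},\ldots,\xi_{\nu}$. For $\nu\geq\ell$ he stated
a bound on its squared deviation from $\beta$, of the form
$(\text{complexity term})/\ell$. The complexity term grows at least like
$2^{k/2}$. Later bounds for this model appear in \cite{R15,R19}. Two
observations lead from that formulation to (\ref{eq:Z}).

First, $\beta$ is not the right centre when the source has memory. Suppose
that each bit repeats its predecessor with probability $\frac12+\eta$. This
chain is reversible and has $\beta=\frac12$, but the two non-constant rules
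of order one select sequences with limiting frequencies $\frac12\mp\eta$.
The side condition on $k$ in \cite{R09} does not exclude this example. For
$k=1$ and $\delta=\frac13$ it holds once the quantity $\mu$ of that paper
exceeds $0.43$. Take $m$ large and then $\eta$ small. Then $\mu$ is near
$\frac12$ with high probability, and by the central limit theorem for
transition counts the learnt rule is non-constant with probability near
$\frac12$.

Second, with the right centre, complexity plays no part in a bound expressed
through a fixed $\ell$. The standard exponential supermartingale gives
$\PP(\nu\geq\ell,\,|Z|\geq2\epsilon\sqrt{\nu})\leq2e^{-2\ell\epsilon^{2}}$
for every predictor. Complexity matters when the deviation is compared with
the actual length $\nu$, which the learner influences.

Two kinds of bound are known for this comparison. Those of Asarin \cite{As}
and of Durand and Vereshchagin \cite{DV} hold for all selection rules at
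once, and allow $Z^{2}$ to grow linearly with the description length of the
rule. Time-uniform inequalities \cite{DR,Ba,SRR} allow $Z^{2}$ to grow like
$\ln\ln\nu$, and general stopping rules admit no bound independent of $\nu$
\cite{SRR}. Agafonov's theorem \cite{Ag}, that selection by a finite
automaton preserves normality, gives no rate. To our knowledge the correct
dependence on memory was not known for any of the four classes.

\emph{Problem setting}: A \emph{Markov rule} of order $k$ predicts
$Y_{t}=d(X_{t-k},\ldots,X_{t-1})$. The \emph{MAP learner} of \cite{R09} uses
the Markov rule with $d(s)=1$ exactly when the word $s$ was followed more
often by $1$ than by $0$ in training. An \emph{automaton} with $N$ states
obeys
\[
Y_{t}=d(q_{t-1}),\qquad q_{t}=g(q_{t-1},X_{t})\in\{1,\ldots,N\}.
\]
In a \emph{clocked automaton} the tables $d$ and $g$ may depend on $t$, as
in the time-varying machines of Cover \cite{Co}. All tables, and the state
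$q_{0}$, may be arbitrary functions of the training sequence.

We call an integer $\tau\geq0$ a \emph{mixing time} of the source if
\begin{equation}
\tfrac12\PP(E)\leq\PP(E\mid\FF_{0})\leq2\PP(E)\label{eq:tau}
\end{equation}
almost surely, for every event $E$ determined by $\{X_{t}:t>\tau\}$.
Memoryless sources have $\tau=0$, and every irreducible aperiodic source has
a finite $\tau$. Let $W=N2^{k^{*}}$ for an automaton, clocked or not, and
$W=2^{\max\{k,k^{*}\}}$ for a Markov rule. Define the \emph{horizon} $H$ by
any applicable line of
\begin{equation}
H=\begin{cases}
k+\tau & \text{for a Markov rule},\\
W^{2} & \text{for a Markov rule or an automaton},\\
50^{4(W+1)} & \text{for a clocked automaton}.
\end{cases}\label{eq:H}
\end{equation}
Finally, let $\ln_{+}=\max\{\ln,0\}$ and
\[
\Lambda(H)=2\ln\ln H+\ln\ln\ln H,\qquad
G(x)=1-\exp\bigl(-e^{-x/2}/\sqrt{\pi}\bigr).
\]
The first theorem is an upper bound, and the second shows that it is
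attained.

\begin{thm}\label{Th1}
There is an absolute constant $C$ such that, for all $m$ and $n$ and all
$z\geq1$ and $\ell\geq1$,
\[
\PP\bigl(\nu\geq\ell,\ |Z|\geq z\bigr)\leq
Cze^{-z^{2}/2}\Bigl(1+\ln_{+}\frac{z^{4}H}{\ell}\Bigr).
\]
\end{thm}

\begin{thm}\label{Th2}
Fix $x\in\mathbb{R}$, and let $k$ or $N$ tend to infinity.
\begin{enumerate}
\item[(a)] For the fair coin, the supremum of $\PP(Z^{2}\geq\Lambda(k)+x)$
over all $n$ and all Markov rules of order $k$ tends to $G(x)$. There are
also sources of order $k$ with $\tau=0$, and lengths $m,n$, for which the
MAP learner of order $k$ makes this probability at least $G(x)-o(1)$.
\item[(b)] There are irreducible aperiodic sources of order $k$, and lengths
$m,n$, for which the MAP learner of order $k$ satisfies
\[
\PP\bigl(Z^{2}\geq\Lambda(e^{ck})+x\bigr)\geq G(x)-o(1),
\]
where $c>0$ is an absolute constant.
\item[(c)] For the fair coin, the supremum of
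$\PP(Z^{2}\geq\Lambda(N^{2})+x)$ over all $n$ and all automata with $N$
states tends to $G(x)$.
\item[(d)] For the fair coin there are clocked automata with $N$ states, and
lengths $n$, such that
\[
\PP\bigl(Z^{2}\geq\Lambda(e^{N/10})+x\bigr)\geq G(x)-o(1).
\]
\end{enumerate}
\end{thm}

Some remarks will help in reading these statements.
\begin{enumerate}
\item The two theorems give the table of Section 1. For $\ell=1$ and
$z^{2}=\Lambda(H)+x$ the bound of Theorem \ref{Th1} tends to
$\sqrt2\,Ce^{-x/2}$. In the other direction, $G(x)\to1$ as $x\to-\infty$.
Raising $H$ to a fixed power changes $\Lambda(H)$ by $O(1)$.

\item The order $k$ matters only for short selections. When
$\ell\geq k+\tau$, Theorem \ref{Th1} gives a bound free of $k$, $m$ and
$\tau$. The bound in \cite{R09} exceeds one until $\ell$ is exponential
in $k$.

\item The second line of (\ref{eq:H}) assumes neither reversibility nor a
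spectral gap. By (b), giving up all mixing assumptions costs exactly one
logarithm.

\item By (a), (c) and Lemma \ref{lem:DE} below, the best rule of order $k$
has the same limit law as a player with unlimited memory and $k$ tosses. The
best automaton with $N$ states is worth $N^{2}$ tosses. Such comparisons
determine the number of tosses up to a power $1+o(1)$.

\item With a clock, $N$ states are worth $e^{\Theta(N)}$ tosses. The reason
is that $5j+3$ states suffice to follow the sum of the selected bits until
it has moved by $\pm2^{j}$. By contrast, a clocked machine that is charged
for every toss needs polynomially many states to predict the majority
\cite{BGW}; see also \cite{BGZ}. Our machine lets very many bits pass
unselected. We do not determine the best exponential rates in (b) and (d).
\end{enumerate}

\section{Proof of Theorem \ref{Th1}}

We condition on $\FF_{0}$, which fixes the rule and the initial state of the
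source, and write $\PP_{0}$ for the conditional law of the test bits. For
real $\theta$, let $\PP_{\theta}$ be the law obtained by replacing $p_{t}$
with
\[
p_{t}(\theta)=\frac{p_{t}e^{\theta}}{1-p_{t}+p_{t}e^{\theta}}
\]
at the times when $Y_{t}=0$, and only at those times. Hoeffding's lemma
\cite{Ho} states that
$1-p+pe^{\theta}\leq e^{\theta p+\theta^{2}/8}$. Hence
\begin{equation}
\frac{d\PP_{\theta}}{d\PP_{0}}\geq
\exp\Bigl(\frac{\theta Z\sqrt{\nu}}{2}-\frac{\theta^{2}\nu}{8}\Bigr).
\label{eq:tilt}
\end{equation}
We split the values of $\nu$ into ranges $[T,4T)$, as in the usual proof of
the law of the iterated logarithm, but retain the tilted probability of each
range. Put
\[
\alpha(T)=\sup_{|\theta|\leq2z/\sqrt{T}}\PP_{\theta}(T\leq\nu<4T).
\]

\begin{lem}\label{lem:scale}
For $T>0$ we have
$\PP_{0}(T\leq\nu<4T,\ |Z|\geq z)\leq7ze^{-z^{2}/2}\alpha(T)$.
\end{lem}

\begin{proof}
Cut $[\sqrt{T},2\sqrt{T})$ into $\lceil z\rceil$ equal intervals. Suppose
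that $\sqrt{\nu}$ lies in the one with left endpoint $u$ and that
$\pm Z\geq z$. For $\theta=\pm2z/u$ the exponent in (\ref{eq:tilt}) is at
least
\[
\frac{z^{2}}{2}\Bigl(1-\bigl(\sqrt{\nu}/u-1\bigr)^{2}\Bigr)
\geq\frac{z^{2}-1}{2}.
\]
This event therefore has $\PP_{0}$-probability at most
$e^{(1-z^{2})/2}\alpha(T)$. There are $2\lceil z\rceil\leq4z$ such events,
and $4\sqrt{e}<7$.
\end{proof}

\emph{Markov rules}: We begin with the first line of (\ref{eq:H}). Let
$b=k+\tau$, and let $\nu_{i}$ be the number of test bits selected at times
in $((i-1)b,ib]$. Let $M_{i}$ be the stationary mean of $\nu_{i}$ for the
fixed table $d$, and put $M=\sum_{i\geq2}M_{i}$. The variable $\nu_{i}$ is
$\FF_{ib}$-measurable and depends only on bits later than $(i-2)b+\tau$. So
(\ref{eq:tau}) gives
\[
\tfrac12M_{i}\leq\EE(\nu_{i}\mid\FF_{(i-2)b})\leq2M_{i},\qquad i\geq2.
\]
Since $e^{y}\leq1+2y$ and $e^{-y}\leq1-y/2$ on $[0,1]$, it follows that
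\[
\EE(e^{\nu_{i}/b}\mid\FF_{(i-2)b})\leq e^{4M_{i}/b},\qquad
\EE(e^{-\nu_{i}/b}\mid\FF_{(i-2)b})\leq e^{-M_{i}/(4b)}.
\]
Iterate these bounds separately over the even and the odd indices $i\geq2$.
For the first, combine the two parities by the Cauchy--Schwarz inequality
and use $\nu_{1}\leq b$. For the second, keep a parity that carries at least
half of $M$. We obtain
\[
\EE_{0}e^{\nu/(2b)}\leq e^{1/2+2M/b},\qquad
\EE_{0}e^{-\nu/b}\leq e^{-M/(8b)}.
\]

If $M\geq8z^{2}b$, Markov's inequality shows that $\nu\in[M/16,16M)$ except
with probability at most $2e^{-z^{2}/2}$. This interval consists of four
ranges $[T,4T)$. If $M<8z^{2}b$, then $\nu<34z^{2}b$ except with probability
at most $e^{-z^{2}/2}$, and $[\ell,34z^{2}b)$ is covered by
$O(1+\ln_{+}(z^{2}b/\ell))$ ranges. In both cases Lemma \ref{lem:scale},
with $\alpha(T)\leq1$, proves the required bound.

\emph{Automata}: Here $\nu$ need not be concentrated. We show instead that a
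small tilt hardly changes its distribution. For $T\geq4$ let
\[
s_{\theta}(T)=\EE_{\theta}(1-1/T)^{\nu}.
\]

\begin{lem}\label{lem:sens}
For all $\theta$ and $n$ we have
$|\partial_{\theta}s_{\theta}(T)|\leq2W$ for a Markov rule or an automaton,
and $|\partial_{\theta}s_{\theta}(T)|\leq50^{W+1}T^{1/4}$ for a clocked
automaton.
\end{lem}

Assume the lemma for the moment. The difference
$(1-\frac{1}{4T})^{\nu}-(1-\frac1T)^{\nu}$ is nonnegative. When
$T\leq\nu<4T$ its first term is at least $\frac13$, and the ratio of the
second term to the first is at most $e^{-3/4}<\frac12$. The difference is
then at least $\frac16$. Thus, with $H$ from the second or third line of
(\ref{eq:H}) and $T\geq4z^{4}H$,
\[
\alpha(T)\leq6\bigl(s_{0}(4T)-s_{0}(T)\bigr)+48\,(z^{4}H/T)^{1/4}.
\]
Sum over those $T=4^{j}\ell$, $j\geq0$, that are at least $4z^{4}H$. The
first terms telescope and the second form a geometric series, so the sum is
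bounded by an absolute constant. The remaining values of $j$ number
$O(1+\ln_{+}(z^{4}H/\ell))$, and for them we use $\alpha(T)\leq1$. Lemma
\ref{lem:scale} now gives the theorem.

It remains to prove Lemma \ref{lem:sens}. The joint state of the predictor
and the source is a Markov chain with at most $W$ states. After each
selected bit, kill this chain with probability $1/T$ by sending it to a new
absorbing state $\dagger$. Then $s_{\theta}(T)$ is the probability of
surviving the test.

\begin{proof}[Proof of Lemma \ref{lem:sens} without a clock]
This is a finite-time analogue of the entrywise perturbation bound for
stationary distributions \cite{OC}. Let $K$ be the transition matrix of the
killed chain and $v_{0}$ its initial state. The derivative of
$p=p_{t}(\theta)$ is $p(1-p)\leq\min\{p,1-p\}$, so
$|\partial_{\theta}K|\leq K$ entrywise. Let $u_{j}(v)=K^{j}(v,\dagger)$. The
rows of $\partial_{\theta}K$ sum to zero, and therefore
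\[
-\partial_{\theta}s_{\theta}(T)=\sum_{t=0}^{n-1}\sum_{v\neq\dagger}
K^{t}(v_{0},v)\sum_{v'}\partial_{\theta}K(v,v')
\bigl(u_{n-t-1}(v')-u_{n-t}(v)\bigr).
\]
The last factor has mean zero under $K(v,\cdot)$, so its mean absolute value
is twice the mean of its positive part.

Let $h(v',v)$ be the probability that the chain started at $v'$ reaches
$\dagger$ without ever being at $v$. Since $u_{j}(v)$ is nondecreasing in
$j$, the strong Markov property gives $u_{j-1}(v')\leq h(v',v)+u_{j}(v)$.
Hence
\[
|\partial_{\theta}s_{\theta}(T)|\leq2\sum_{v\neq\dagger}\sum_{t\geq0}
K^{t}(v_{0},v)\sum_{v'}K(v,v')h(v',v).
\]
The term indexed by $v$ and $t$ is the probability that the chain, run
indefinitely, is killed and pays its last visit to $v$ at time $t$. For each
$v$ these events are disjoint, so the right side is at most $2W$.
\end{proof}

For clocked automata we need an inequality for branching programs. A
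\emph{program} of width $W$ reads independent uniform signs
$\varepsilon_{1},\ldots,\varepsilon_{n}$. It starts from a fixed state
$v_{0}$, moves to $v_{t}=g_{t}(v_{t-1},\varepsilon_{t})\in\{1,\ldots,W\}$,
and outputs a function $F\in[0,1]$ of $v_{n}$. Let $I_{t}$ be the indicator
of $g_{t}(v_{t-1},1)\neq g_{t}(v_{t-1},-1)$. The \emph{cost} of the program
is $\kappa=\EE\sum_{t}I_{t}$.

\begin{lem}\label{lem:prog}
Every program of width $W$ and cost $\kappa$ satisfies
\[
V:=\sum_{t=1}^{n}|\EE F\varepsilon_{t}|\leq50^{W}\kappa^{1/4}.
\]
\end{lem}

The proof uses the collision argument of Brody and Verbin \cite{BV} and the
interleaved classes of layers of Steinberger \cite{St}. Their bounds depend
on $n$, which is unrestricted here. We remove that dependence by a second
recursion, on the layers that are not followed by a collision.

\begin{proof}
Fix $n$. Let $A_{W}$ be the least constant with $V\leq A_{W}\kappa^{1/4}$
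for all programs of width $W$ and length at most $n$. It is finite because
$|\EE F\varepsilon_{t}|\leq\EE I_{t}$ and $\kappa\leq n$. Also $A_{1}=0$.

Take a program of width $W\geq2$. At each time, number the states in
nondecreasing order of the expected output from that state. Exchange the two
transitions out of a state wherever necessary, so that
$g_{t}(v,1)\geq g_{t}(v,-1)$ for all $t$ and $v$. The exchanges preserve the
transition probabilities and the cost. They do not decrease $V$, and they
make every $\EE F\varepsilon_{t}$ nonnegative.

Call a layer $t$ \emph{active} if the maps $g_{t}(\cdot,1)$ and
$g_{t}(\cdot,-1)$ differ. Only active layers contribute to $V$. In an active
layer $\sum_{v}g_{t}(v,1)>\sum_{v}g_{t}(v,-1)$, so the two maps are not both
permutations. Choose a sign $c_{t}$ for which $g_{t}(\cdot,c_{t})$ is not
onto, and call the event $\varepsilon_{t}=c_{t}$ a \emph{collision}.

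Set aside the last $24$ active layers, or all of them if there are fewer.
They contribute at most $\min\{24,\kappa\}\leq24\kappa^{1/4}$. Divide the
other active layers into $25$ classes by their rank modulo $25$, and fix one
class. Call a layer of this class \emph{good} if one of the next $24$ active
layers has a collision, and \emph{bad} otherwise. The sets $\mathcal{G}$ and
$\mathcal{B}$ of good and bad layers are determined by the signs outside the
class. Condition on those signs.

If we also fix the signs in $\mathcal{B}$, then $F$ is computed from the
signs in $\mathcal{G}$ by a program of width $W-1$. As its state after a
good layer, take the original state just after the next collision. That
collision precedes the next layer of the class, and it confines the state to
a fixed set of at most $W-1$ values. The cost of this program is at most the
conditional expectation of $\sum_{t\in\mathcal{G}}I_{t}$. By Jensen's
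inequality,
\[
\EE\sum_{t\in\mathcal{G}}F\varepsilon_{t}\leq A_{W-1}\kappa^{1/4}.
\]

If instead we fix the signs in $\mathcal{G}$, we obtain a program of width
$W$ in the signs of $\mathcal{B}$. Its cost is at most the conditional
expectation of $\sum_{t\in\mathcal{B}}I_{t}$. Now $I_{t}$ depends on signs
before $t$, while the event $t\in\mathcal{B}$ depends on signs after $t$ and
has probability $2^{-24}$. Therefore
\[
\EE\sum_{t\in\mathcal{B}}F\varepsilon_{t}\leq
A_{W}(2^{-24}\kappa)^{1/4}=\tfrac{1}{64}A_{W}\kappa^{1/4}.
\]
Adding over the classes gives
$A_{W}\leq24+25A_{W-1}+\frac{25}{64}A_{W}$. Hence
$A_{W}+1\leq50(A_{W-1}+1)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sens} with a clock]
Fix $\theta$. Generate the killed chain from independent uniform signs
$\varepsilon_{t}$, uniform variables $U_{t}\in[0,1]$, and one killing coin
for each $t$. At a selected time, with $p=p_{t}(\theta)$, put $X_{t}=1$ if
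$U_{t}<p^{2}$ and $X_{t}=0$ if $U_{t}>1-(1-p)^{2}$. In the remaining case,
which has probability $2p(1-p)$, put $X_{t}=(1+\varepsilon_{t})/2$. At an
unselected time put $X_{t}=1$ exactly when $U_{t}<p_{t}$. This produces the
law $\PP_{\theta}$.

Let $F$ be the indicator of survival. Given the state at time $t-1$, let
$\Delta_{t}$ be the survival probability after $X_{t}=1$ minus that after
$X_{t}=0$. Set $\Delta_{t}=0$ if the chain is already killed or $Y_{t}=1$.
Differentiating one transition at a time gives
\[
\partial_{\theta}s_{\theta}(T)=\sum_{t}\EE\bigl[p_{t}(\theta)
(1-p_{t}(\theta))\Delta_{t}\bigr]=\sum_{t}\EE F\varepsilon_{t}.
\]
Once the $U_{t}$ and the killing coins are fixed, $F$ is computed by a
program of width $W+1$. Its average cost is at most the expected number of
bits selected up to the killing, which is at most $T$. Lemma \ref{lem:prog}
and Jensen's inequality give the bound.
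\end{proof}

Theorem \ref{Th1} is now proved.

\section{Proof of Theorem \ref{Th2}}

For the fair coin we may draw the selected and the unselected bits from two
independent infinite sequences of tosses. Then
$w_{i}=\sum_{j\leq i}(2\xi_{j}-1)$ is a simple random walk and
$Z=w_{\nu}/\sqrt{\nu}$. We use the theorem of Darling and Erd\H{o}s
\cite{DE} in the following form, obtained by squaring in
\cite[(1.1)]{DiE}.

\begin{lem}\label{lem:DE}
For every $x$, as $H\to\infty$,
\[
\PP\Bigl(\max_{1\leq i\leq H}w_{i}^{2}/i\geq\Lambda(H)+x\Bigr)\to G(x).
\]
\end{lem}

Throughout this section $z=\sqrt{\Lambda(H)+x}$, with $H$ specified in each
part. The upper limits in (a) and (c) follow at once. Take $H=k$ or
$H=N^{2}$. By Theorem \ref{Th1} with $\ell=H$,
\[
\PP(|Z|\geq z)\leq\PP\Bigl(\max_{i\leq H}|w_{i}|/\sqrt{i}\geq z\Bigr)
+Cze^{-z^{2}/2}(1+4\ln z)=G(x)+o(1).
\]

For the lower bounds, note that $G$ is continuous and
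$\Lambda(H^{1+o(1)})=\Lambda(H)+o(1)$. It is therefore enough to reach the
stated horizon up to a power $1+o(1)$, and to obtain $|Z|\geq z-o(1/z)$ with
probability $G(x)-o(1)$.

A \emph{run} selects bits until $|w_{i}|\geq z\sqrt{i}$ for some $i\geq1$,
or until it has selected $H$ bits. By Lemma \ref{lem:DE}, one run on fair
bits has the required deviation. A Markov rule does not know when the test
begins. The task in (a) and (b) is to make the test contain one complete run
and no other selected bit.

\emph{Part (a)}: Let
\[
a=\lceil\log_{2}(k/\ln^{2}k)\rceil,\qquad n=\lfloor k/\ln^{3}k\rfloor,
\qquad H=\lfloor k/\ln^{4}k\rfloor.
\]
Call a time $s$ a \emph{flag} if $X_{s-a+1}=\cdots=X_{s}=1$. Call $s$ a
\emph{start} if its distance from the last flag at or before $s$ is a
positive multiple of $n$ not exceeding $k/2$. Two starts are at least $n$
apart. By stationarity, a given time is a start with probability at most
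$1/n$.

Each start $s$ launches a run on $X_{s+1},X_{s+2},\ldots$, and we predict
$0$ exactly at the bits of these runs. The prediction is a fixed function of
the preceding $H+k/2+a\leq k$ bits, so it is a Markov rule $d$ of order $k$.

For the fair coin each of the following events has probability $o(1)$:
\begin{itemize}
\item there is a flag in $[-n,n]$, with probability at most $(2n+1)2^{-a}$;
\item there is no flag in $[-k/4,0]$, with probability at most
$(1-2^{-a})^{\lfloor k/(4a)\rfloor}$;
\item there is a start in $[-H,-1]\cup[n-H,n-1]$, with probability at most
$2H/n$.
\end{itemize}
If none of them occurs, there is exactly one start in $[0,n-1]$, and the
selected test bits are precisely its run. The first nonnegative start is a
stopping time, so the bits following it are fair and independent. This
proves the first assertion.

To make the learner adopt $d$, let the source emit $1$ with probability
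$\frac12+\eta$ after a word $s$ with $d(s)=1$, and with probability
$\frac12-\eta$ otherwise. The laws of the future given two different pasts
have density ratio at most $((1+2\eta)/(1-2\eta))^{k}$. Thus $\tau=0$ when
$\eta$ is small. For fixed $k$, as $\eta\to0$, the law of
$X_{1-k},\ldots,X_{n}$ tends to the uniform law, and $p_{t}$ and $\beta$
tend to $\frac12$. For fixed $\eta>0$, the ergodic theorem shows that the
MAP learner finds $d$ with probability tending to one as $m\to\infty$.
Choosing $\eta$ small and then $m$ large proves the second assertion. It
holds equally with $\beta$ as the centre in (\ref{eq:Z}).

\emph{Part (b)}: The source will store the state of a long run in its own
output. The stored bits must not be selected, so each must be emitted with
conditional probability of a $1$ greater than $\frac12$. Let
$a=\lfloor k/100\rfloor$, $H=\lfloor e^{ck}\rfloor$ and $\eta=H^{-2}$, where
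$c>0$ is a small constant.

We first construct an auxiliary process. It consists of independent,
identically distributed \emph{cycles}, each made of $H^{2}$ \emph{frames}.
The first frames of a cycle supply one \emph{data bit} each to a new run.
When the run has ended, the remaining frames are \emph{idle}. The
\emph{label} of a frame is its number within the cycle, together with either
the current value of the walk or the symbol ``idle''. A label and the data
bit, if there is one, determine the next label. There are at most
$H^{2}(2H+2)$ labels, so for small $c$ they can be coded by $a$ binary
digits.

A \emph{word} is a string $1^{j}0$, and its \emph{type} is $j$ modulo $5$.
To write a word of a given type, emit $1$ with probability $\frac23$ when
the number of $1$s already in the word has the desired residue, and with
probability one otherwise. A frame consists of:
\begin{itemize}
\item $a$ words of type $2$ or $3$, which spell its label;
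\item one word of type $4$;
\item unless it is idle, a data bit equal to $1$ with probability
$\frac12-\eta$. A data bit $0$ is a word by itself, and a data bit $1$ is
continued to a word of type $1$.
\end{itemize}
Given its label, the length $L$ of a frame is dominated by five times a sum
of $a+2$ independent geometric variables of mean $3$. Thus, for large $k$,
we have $\EE L\leq k$ and $\EE L^{2}=O(k^{2})$. Chernoff's bound also gives
$\EE(L;L>k/3)\leq e^{-c_{0}k}$ with an absolute constant $c_{0}>0$. We
require $2c<c_{0}$.

Take the stationary version of this renewal process. Let $\Theta$ be the
length of a cycle, $\mu=\EE\Theta\in[H^{2},kH^{2}]$ and
$n=\lfloor\mu\rfloor$. The first $H$ frames have expected total length at
most $kH$. The later frames have deterministic labels and independent
lengths. Hence $\EE|\Theta-\mu|=O(kH)=o(\mu)$.

The number of cycles beginning in $[1,n]$ has mean $n/\mu\leq1$, and it
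vanishes with probability $\EE(\Theta-n)_{+}/\mu=o(1)$. So it equals one
with probability $1-o(1)$. Each of the times $1$ and $n$ lies in the first
$H$ frames of its cycle with probability at most $kH/\mu=o(1)$. With
probability $1-o(1)$, therefore, the data bits in $[1,n]$ are exactly the
run of the first cycle that begins after time $0$. That cycle has the
ordinary cycle distribution.

Now let the source be the stationary Markov chain of order $k$ whose blocks
of length $k+1$ have the same law as those of the auxiliary process. It is
irreducible on its support because the auxiliary process is ergodic. It is
aperiodic because $1^{k+1}$ has positive probability.

Call a window of $k$ bits in the support \emph{legible} if it contains a
$0$, followed by $a$ words of types $2$ or $3$, followed by a word of type
$4$. Such a window reveals a label, and its later bits determine the current
label and the position within the frame. After a legible window the two
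processes therefore have the same conditional probability of a $1$. This
probability is $\frac12-\eta$ before a data bit and at least $\frac23$
otherwise. For large $m$, with probability $1-o(1)$, the MAP learner
predicts $0$ after a legible window exactly when a data bit comes next.

An illegible window must meet a frame of length $L>k/3$, and such a frame
meets at most $4L$ windows. Frames begin at a rate of at most one per bit,
so a given window is illegible with probability at most $4e^{-c_{0}k}$.
Since $ne^{-c_{0}k}\to0$, the two processes can be coupled so that, with
probability $1-o(1)$, they agree on $[1-k,n]$ and all windows there are
legible. The learner then selects exactly the data bits.

Finally, the bits of one run can be coupled with fair bits except with
probability $H\eta=o(1)$. Centring them at $\frac12-\eta$ changes $Z$ by at
most $2\eta\sqrt{H}=o(1/z)$. This proves (b).

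\emph{A coarse run}: For (c) and (d) we need a stopping rule that stores
neither $i$ nor $w_{i}$ exactly. Let $J$ be a large integer and $H=4^{J}$,
so that $z^{2}\sim2\ln J$. The rule has stages $j=0,\ldots,J$, each
consisting of $J$ \emph{moves}. A move of stage $j$ selects bits until the
walk has changed by $\pm2^{j}$.

A register $y$, initially zero, is increased by the sign of each move.
Between stages it is replaced by $\lfloor y/2\rfloor$. By induction, after
each move of stage $j$ the current position $w$ of the walk satisfies
\begin{equation}
|y|\leq2J,\qquad0\leq w-2^{j}y<2^{j}.\label{eq:reg}
\end{equation}
Let $i_{j,r}$ be the total number of bits selected by the end of move $r$ of
stage $j$, if the rule is never stopped. The value $r=0$ refers to the
beginning of the stage. The mean of $i_{j,r}$ is
\[
T_{j,r}=J(4^{j}-1)/3+r4^{j}.
\]
The \emph{coarse run} stops after the first move at which
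\begin{equation}
2^{j}|y|/\sqrt{T_{j,r}}\geq z-z^{-2},\label{eq:stop}
\end{equation}
and at the end of stage $J$ at the latest.

\begin{lem}\label{lem:coarse}
With probability at least $G(x)-o(1)$, the coarse run selects at most
$B=3J4^{J}$ bits and ends with $|Z|\geq z-2z^{-2}$.
\end{lem}

\begin{proof}
The durations of the moves are independent. The mean exit time from
$(-2^{j},2^{j})$ is at most $4^{j}$ from every starting point. Hence a move
of stage $j$ lasts more than $2s4^{j}$ steps with probability at most
$2^{-s}$, for each integer $s\geq1$. It follows that
$\EE(i_{j,J}-T_{j,J})^{4}=O(J^{2}4^{4j})$. Doob's maximal inequality and a
union bound over $j$ show that, with probability $1-O(J^{-1/2})$,
\[
|i_{j,r}-T_{j,r}|\leq J^{7/8}4^{j}\qquad\text{for all }j,r.
\]
Suppose this holds. Then $H\leq i_{J,J}\leq B$ for large $J$.

Let $j\geq1$ and $i_{j,r-1}<i\leq i_{j,r}$, and let $y$ be the register at
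the end of this move. By (\ref{eq:reg}), $|w_{i}-2^{j}y|\leq3\cdot2^{j}$.
Since $T_{j,r}\geq J4^{j-1}$, we get
\[
\frac{|w_{i}|}{\sqrt{i}}=\bigl(1+O(J^{-1/8})\bigr)
\frac{2^{j}|y|}{\sqrt{T_{j,r}}}+O(J^{-1/2}).
\]
In stage $0$ this holds without error terms. Now $zJ^{-1/8}=o(z^{-2})$. So
if $|w_{i}|\geq z\sqrt{i}$ for some $i\leq H$, then (\ref{eq:stop}) holds at
some move. At the end of the first such move $|Z|\geq z-2z^{-2}$. Lemma
\ref{lem:DE} completes the proof.
\end{proof}

\emph{Part (c)}: An automaton performs the coarse run by storing $j$, $r$,
$y$ and the displacement within the current move. One further, absorbing,
state predicts $1$. This takes $O(J^{2}2^{J})$ states. With $N$ states we
may choose $J=(1-o(1))\log_{2}N$, so that $H=N^{2-o(1)}$. Take $n=B$ and
apply Lemma \ref{lem:coarse}.

\emph{Part (d)}: A clock lets different values of a stored quantity use the
same working states at different times. The numbers of states then add
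instead of multiplying. The same device underlies the evaluation of
read-once formulas in small width \cite{BV,BGZ}. We apply it to nested
gambler's ruin games.

A \emph{procedure} is a finite sequence of prediction and transition tables
on a set of states, with one entry state and two exit states. To
\emph{call} it from an outside state $v$, use the following schedule:
\begin{enumerate}
\item one step that sends $v$ to the entry state;
\item the tables of the procedure;
\item one step that sends the two exits to two prescribed outside states.
\end{enumerate}
In the first and last steps every state predicts $1$, and states not
mentioned stay fixed. During the procedure every outside state stays fixed
and predicts $1$. A machine in an outside state other than $v$ thus waits
through the call and selects nothing.

We construct procedures $\Pi_{j}$ with $5j+3$ states and the following
property. Suppose that the machine begins at the entry, and that the walk
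needs at most $B$ further steps to change by $\pm2^{j}$. Then $\Pi_{j}$
selects exactly those steps and ends at the exit that records the sign. Its
behaviour in other cases does not matter.

The procedure $\Pi_{0}$ selects one bit and goes to the corresponding exit.
To obtain $\Pi_{j+1}$, add five states $-2,\ldots,2$ to those of $\Pi_{j}$,
with entry $0$ and exits $\pm2$. Repeat the following round $B$ times: for
$v=-1,0,1$ in turn, call $\Pi_{j}$ from $v$, returning to $v\pm1$ according
to the sign. Each round makes at least one move of size $2^{j}$ until an
exit is reached. This happens exactly when the walk has first changed by
$\pm2^{j+1}$. If that takes at most $B$ steps, it takes at most $B$ moves of
at most $B$ steps each. The property follows by induction.

The states of $\Pi_{J}$ include those of every $\Pi_{j}$. Add an absorbing
state that predicts $1$, and two copies of the register range
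$\{-2J,\ldots,2J\}$, called \emph{waiting} and \emph{served}. Start in the
waiting state $0$. For move $r$ of stage $j$, call $\Pi_{j}$ from each
waiting state $y$ in turn, returning to the served state $y\pm1$. Returns
outside the range never occur in the coarse run and may be assigned
arbitrarily. Then use one unselected step to send each served state to the
absorbing state if the coarse run stops, and otherwise to the waiting state
for the next move. The clock supplies $j$ and $r$, so this step can test
(\ref{eq:stop}) and halve the register when a stage ends.

Let $n$ be the length of the whole schedule. Whenever the coarse run uses at
most $B$ bits, this machine reproduces it. The number of states is
\[
(5J+3)+2(4J+1)+1=13J+6.
\]
With $J=\lfloor(N-6)/13\rfloor$ we have $H=4^{J}\geq e^{N/10}$ for large
$N$. Lemma \ref{lem:coarse} proves (d), and with it Theorem \ref{Th2}.

\begin{thebibliography}{99}

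\bibitem{Ag} V. N. Agafonov. Normal sequences and finite automata.
\emph{Soviet Math. Dokl.}, 9:324--325, 1968.

\bibitem{As} E. A. Asarin. Some properties of Kolmogorov $\Delta$-random
finite sequences. \emph{Theory Probab. Appl.}, 32:507--508, 1987.

\bibitem{Ba} A. Balsubramani. Sharp finite-time iterated-logarithm
martingale concentration. arXiv:1405.2639, 2014.

\bibitem{BGW} M. Braverman, S. Garg and D. P. Woodruff. The coin problem
with applications to data streams. In \emph{Proc. FOCS}, 2020.

\bibitem{BGZ} M. Braverman, S. Garg and O. Zamir. Tight space complexity of
the coin problem. In \emph{Proc. FOCS}, 2021.

\bibitem{BV} J. Brody and E. Verbin. The coin problem and pseudorandomness
for branching programs. In \emph{Proc. FOCS}, 2010.

\bibitem{Co} T. M. Cover. Hypothesis testing with finite statistics.
\emph{Ann. Math. Statist.}, 40:828--835, 1969.

\bibitem{DE} D. A. Darling and P. Erd\H{o}s. A limit theorem for the maximum
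of normalized sums of independent random variables. \emph{Duke Math. J.},
23:143--155, 1956.

\bibitem{DR} D. A. Darling and H. Robbins. Iterated logarithm inequalities.
\emph{Proc. Nat. Acad. Sci. U.S.A.}, 57:1188--1192, 1967.

\bibitem{DiE} G. Dierickx and U. Einmahl. A general Darling--Erd\H{o}s
theorem in Euclidean space. arXiv:1608.04549, 2016.

\bibitem{DV} B. Durand and N. Vereshchagin. Kolmogorov--Loveland
stochasticity for finite strings. \emph{Inform. Process. Lett.},
91:263--269, 2004.

\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{OC} C. A. O'Cinneide. Entrywise perturbation theory and error
analysis for Markov chains. \emph{Numer. Math.}, 65:109--120, 1993.

\bibitem{R09} J. Ratsaby. How random are a learner's mistakes?
arXiv:0903.3667, 2009.

\bibitem{R15} J. Ratsaby. On complexity and randomness of Markov-chain
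prediction. In \emph{Proc. IEEE Information Theory Workshop}, 2015.

\bibitem{R19} J. Ratsaby. On deterministic finite state machines in random
environments. \emph{Probab. Engrg. Inform. Sci.}, 33, 2019.

\bibitem{SRR} J. Shin, A. Ramdas and A. Rinaldo. On the bias, risk and
consistency of sample means in multi-armed bandits. arXiv:1902.00746, 2019.

\bibitem{St} J. Steinberger. The distinguishability of product distributions
by read-once branching programs. In \emph{Proc. IEEE Conference on
Computational Complexity}, 2013.

\end{thebibliography}

\end{document}
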